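# A SHORT PROOF OF TANABE'S THEOREM ON THE CONTINUOUS LEVENBERG-MARQUARDT METHOD

Claude

*Autonomous unpublished manuscript*

## Summary

A short proof is given of Tanabe's global theorem on the system $dx/dt=-(J^tJ+\delta I)^{-1}J^tg$, where $g:R^n\to R^m$ is continuously differentiable, $J$ is its Jacobian matrix and $\delta>0$ is constant. Every trajectory converges to a zero of $g$ at which $J$ has rank $n$, or has all its limit points among the remaining equilibria, or tends to infinity. One inequality and one cut-off function replace both the invariance argument and the stability argument of the original proof. The same reasoning applies to the continuous Newton-Raphson method with $m\ge n$, on the set where $J$ has rank $n$.

*Key words and phrases:* Continuous Levenberg-Marquardt method, continuous Newton-Raphson method, limit set, cut-off function, nonlinear least squares.

## 1. Introduction

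Differential equations serve as models of iterative methods for nonlinear equations, both in numerical analysis [2] and in the training of neural networks [3]. For the Levenberg-Marquardt method, the possible behaviors of a trajectory from an arbitrary initial point were classified by Tanabe [11, Theorem 3.1]. His proof has two independent parts. Limit points are shown to be equilibria by the invariance argument of LaSalle [8], which rests on uniqueness and continuous dependence of solutions. Zeros of full column rank are then shown to be asymptotically stable by means of a second Liapunov function.

The theory of gradient-like systems offers other short routes. For the first part one can use the square integrability of the velocity, together with time shifts (see Haraux and Jendoubi [6, Chapter 6]) or Barbălat's lemma [4]. Convergence then still needs an argument of its own, from stability or from the isolation of the zero. In the method of Łojasiewicz [9], a gradient inequality bounds the length of the trajectory near a limit point, and an argument with exit times shows that the trajectory is trapped there; see Bárta [1] and Feehan [5, Lemma 24.8].

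The proof below has a single part. The points to be excluded from the limit set and the points to which convergence is to be proved share one property: near such a point $p$, the distance to $p$ is at most a constant times the speed. A cut-off function of that distance therefore has an integrable derivative along the trajectory, and the theorem follows. Nothing is needed from the theory of differential equations except existence and prolongation of solutions. In particular we use no uniqueness, no invariance or connectedness of limit sets, no stability theorem and no exit times.

The ingredients are classical. The energy estimate is the usual one for gradient systems. Lemma 3.2 is a weighted variant of the trapping lemmas just cited, and the device of proving that a distance converges and then finding its limit along a subsequence is familiar from Opial [10]. Our contribution is the choice of weight and cut-off, which lets the energy estimate do all the work.

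Section 2 fixes the terminology. Section 3 proves the main theorem and then derives the rate of convergence. Section 4 treats the Newton-Raphson method and compares the two methods.

## 2. Prolongation and limit sets

We consider the equations

$$g(x)=0,\tag{1}$$

where $g:R^n\to R^m$ is continuously differentiable, with Jacobian matrix $J=J(x)$. (In [11] two continuous derivatives are assumed.) The following form of Peano's theorem and the extension theorem [7, Chapter II, Theorems 2.1 and 3.1] is the only result we quote.

**THEOREM 0.** *Let $f:D\to R^n$ be continuous on an open set $D\subset R^n$. For each $x^0\in D$, the problem*

$$dx/dt=f(x),\qquad x(0)=x^0,\tag{2}$$

*has a solution on an interval $0\le t<M$, $M\le\infty$, beyond which it cannot be prolonged in $D$. Any such solution with $M<\infty$ has no limit point in $D$.*

By a solution of (2) we always mean one that cannot be prolonged. A *limit point* is a limit of $x(t_k)$ for some sequence $t_k\to M$, and $\Gamma$ is the set of all limit points in $R^n$. By the Bolzano-Weierstrass theorem:

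- $\Gamma$ is empty if and only if $\|x(t)\|\to\infty$.
- If $x(t)$ is bounded and $\Gamma\subset A$, then $\operatorname{dist}(x(t),A)\to0$.

The proofs in [11] locate $\Gamma$ for bounded solutions, which are then said to approach a set, and count all other solutions as divergent. We locate $\Gamma$ for every solution. By the two facts above, our statements contain those of [11].

## 3. Continuous Levenberg-Marquardt method

For a constant $\delta>0$, consider the system

$$dx/dt=\Phi(x)=-P(x)g(x),\qquad P=(J^tJ+\delta I_n)^{-1}J^t.\tag{3}$$

As in [11], put

$$V_g=\{x: g(x)=0\},\qquad E=\{x: J^t(x)g(x)=0\},$$

$$S_1=\{x:\operatorname{rank}J(x)<n\},\qquad S_2=\{x:\operatorname{rank}J(x)<m\},$$

and write $V^*=V_g\cap S_1^c$. Then $E$ is the zero set of $\Phi$. Also $E\subset S_2\cup V_g$, because $J^t$ is injective outside $S_2$.

**THEOREM 3.1** (Tanabe). *Let $g$ be continuously differentiable, let $m$ and $n$ be arbitrary, and let $\delta>0$. For each $x^0\in R^n$, the system* (3) *has a solution $x(t)$, $0\le t<M$, with $x(0)=x^0$. For every such solution, one of the following holds as $t\to M$.*

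(i) *$x(t)$ converges to a point of $V^*$, and $M=\infty$.*

(ii) *$\Gamma$ is nonempty and contained in $E-V^*\subset S_2\cup V_g$. If $x(t)$ is bounded, its distance from $E-V^*$ tends to zero.*

(iii) *$\|x(t)\|\to\infty$.*

The proof uses one lemma, which concerns arbitrary curves.

**LEMMA 3.2.** *Let $p$ be a limit point of a continuously differentiable curve $x(t)$, $0\le t<M$, and let $B$ be a closed ball with center $p$ and radius $\rho>0$. If*

$$\int_{\{t:\,x(t)\in B\}}\|x-p\|\,\|dx/dt\|\,dt<\infty,\tag{4}$$

*then $x(t)\to p$ as $t\to M$.*

PROOF. The function

$$h(t)=\bigl(\max\{\rho^2-\|x(t)-p\|^2,\ 0\}\bigr)^2$$

is continuously differentiable. We have $|dh/dt|\le4\rho^2\|x-p\|\,\|dx/dt\|$ when $x(t)\in B$, and $dh/dt=0$ otherwise. By (4), $dh/dt$ is integrable, so $h(t)$ has a limit. Since $p$ is a limit point, this limit is $\rho^4$, which means that $\|x(t)-p\|\to0$. ∎

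PROOF OF THEOREM 3.1. Theorem 0 gives existence. Put $v=dx/dt$ and $L=\|g\|^2/2$. Since $J^tg=-(J^tJ+\delta I_n)v$,

$$dL/dt=\langle J^tg,v\rangle=-\|Jv\|^2-\delta\|v\|^2.\tag{5}$$

As $L\ge0$, it follows that

$$\int_0^M\|v\|^2dt\le L(x^0)/\delta.\tag{6}$$

Suppose that (ii) and (iii) both fail. Then there is a limit point $p$ outside $E-V^*$, so either $\Phi(p)\ne0$ or $p\in V^*$. In both cases there are a ball $B$ about $p$ and a constant $K$ such that

$$\|x-p\|\le K\|\Phi(x)\|\qquad\text{for }x\in B.\tag{7}$$

In the first case this holds by continuity. In the second, $g(p)=0$ gives $\Phi(x)=-P(p)J(p)(x-p)+o(\|x-p\|)$, and $PJ=(J^tJ+\delta I_n)^{-1}J^tJ$ is nonsingular at $p$ because $J(p)$ has rank $n$.

By (7) the integrand in (4) is at most $K\|v\|^2$, so (6) and Lemma 3.2 give $x(t)\to p$. Now $M=\infty$ by Theorem 0, and $v\to\Phi(p)$, so (6) forces $\Phi(p)=0$. Hence $p\in V^*$, and (i) holds. ∎

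This finishes the proof of the main theorem. The rest of the section draws two further consequences from (5).

**COROLLARY 3.3.** *Under the assumptions of Theorem* 3.1, *$M=\infty$ in all three cases.*

PROOF. By (6) and the Schwarz inequality, $\|x(t)-x^0\|\le\|g(x^0)\|\sqrt{t/(2\delta)}$. If $M$ were finite, the solution would be bounded and would have a limit point, contrary to Theorem 0. ∎

The next result contains Theorem 3.5 of [11], where the rank is $m$ and convergence to $p$ is a hypothesis. Its proof is the length estimate of Łojasiewicz [9], with Lemma 3.2 in place of exit times.

**THEOREM 3.4.** *Under the assumptions of Theorem* 3.1, *let $p\in V_g$ be a limit point of a solution, and let $\operatorname{rank}J(p)$ be $m$ or $n$. Then there are positive numbers $k$ and $\theta$, depending on the solution, such that*

$$\|x(t)-p\|\le k\|g(x^0)\|\exp(-\theta t),\qquad0\le t<\infty.\tag{8}$$

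PROOF. On some ball $B$ about $p$ we have $\|g\|\le C\|\Phi\|$ with a constant $C>0$. For rank $m$ this holds because $P(p)$ is injective. For rank $n$ it follows from (7) and $g(x)=O(\|x-p\|)$.

Put $r(t)=\|g(x(t))\|$, which is nonincreasing by (5). If $r$ vanishes at some time, then $x(t)=p$ from that time on, and (8) is clear. Otherwise (5) gives $-r\,dr/dt\ge\delta\|v\|^2$, and hence

$$-dr/dt\ge(\delta/C)\|v\|\ge\theta r\qquad\text{when }x(t)\in B,\tag{9}$$

where $\theta=\delta/C^2$. The first inequality bounds the integral (4) by $\rho\,Cr(0)/\delta$, where $\rho$ is the radius of $B$. So $x(t)\to p$, and (9) holds from some time $T$ on. For $t\ge T$,

$$\|x(t)-p\|\le\int_t^\infty\|v\|\,ds\le(C/\delta)\,r(t)\le(C/\delta)\,r(0)\exp(-\theta(t-T)).$$

Enlarging the constant to cover $0\le t\le T$ gives (8). ∎

## 4. Continuous Newton-Raphson method

Let $m\ge n$. On the open set $D=S_1^c$, the Moore-Penrose inverse of $J$ is $J^+=(J^tJ)^{-1}J^t$. Thus the system

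$$dx/dt=\Psi(x)=-J^+(x)g(x),\qquad x\in D,\tag{10}$$

is (3) with $\delta=0$, and its equilibria form the set $E\cap D$. The following is Theorem 4.4 of [11].

**THEOREM 4.1** (Tanabe). *Let $g$ be continuously differentiable and let $m\ge n$. For each $x^0\in S_1^c$, the system* (10) *has a solution $x(t)$, $0\le t<M$, with $x(0)=x^0$. For every such solution, one of the following holds as $t\to M$.*

(i) *$x(t)$ converges to a point of $V^*$, and $M=\infty$.*

(ii) *$\Gamma$ is nonempty and contained in $E-V^*$, and $M=\infty$.*

(iii) *$\Gamma$ meets $S_1$ and is contained in $E\cup S_1$.*

(iv) *$\|x(t)\|\to\infty$.*

*If $g$ is twice continuously differentiable and $x^0\notin E$, then $\|g(x(t))\|^2$ is strictly decreasing.*

PROOF. Theorem 0 gives existence. Suppose that there is a limit point $p\in D$ outside $E-V^*$. As before, (7) holds for $\Psi$ on a small closed ball $B\subset D$ about $p$, the matrix $PJ$ now being $I_n$. On $B$ we have $\|Jw\|^2\ge c\|w\|^2$ for all $w\in R^n$ and some $c>0$. So (5), with $\delta=0$, gives

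$$\int_{\{t:\,x(t)\in B\}}\|v\|^2dt\le L(x^0)/c.$$

By Lemma 3.2, $x(t)\to p$. Then $M=\infty$ and the solution eventually stays in $B$, so the last inequality forces $\Psi(p)=0$. Hence $p\in V^*$, and (i) holds.

If there is no such limit point, then $\Gamma\subset(E-V^*)\cup S_1$. This gives (iv) if $\Gamma$ is empty, and (iii) if $\Gamma$ meets $S_1$. Otherwise it gives (ii), with $M=\infty$ by Theorem 0.

Finally, if $g$ is twice continuously differentiable, then $\Psi$ is locally Lipschitz. By uniqueness, which is used only here, a solution starting outside $E$ never meets $E$. Thus $v\ne0$ and $dL/dt=-\|Jv\|^2<0$. ∎

The condition $x^0\notin E$ is not written in the statement in [11], but it is needed, since an equilibrium gives a constant solution.

The two methods differ only in the constant of the energy estimate. For (3) it is $\delta$ on the whole space, while for (10) it is $c$, which degenerates near $S_1$. As an example, take $m=n=1$, $g(x)=x^2+1$ and $x^0>0$, so that $V_g$ is empty and $E=S_1=\{0\}$. The solution of (10) satisfies $x^2+1=((x^0)^2+1)e^{-t}$. It reaches $S_1$ at the finite time $M=\log(1+(x^0)^2)$, and

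$$\int_0^Mv^2dt=\int_0^{x^0}\frac{x^2+1}{2x}\,dx=\infty.$$

The system (3) reads $dx/dt=-2x(x^2+1)/(4x^2+\delta)$. Its solution exists for all $t\ge0$ and tends to the least squares solution $0$ of (1), which is case (ii) of Theorem 3.1.

## REFERENCES

[1] Bárta, T. (2014). Convergence to equilibrium of relatively compact solutions to evolution equations, *Electron. J. Differential Equations*, **2014**, no. 81, 1-9.

[2] Boggs, P. T. and Dennis, J. E., Jr. (1976). A stability analysis for perturbed nonlinear iterative methods, *Math. Comp.*, **30**, 199-215.

[3] Cayci, S. (2024). A Riemannian optimization perspective of the Gauss-Newton method for feedforward neural networks, arXiv:2412.14031.

[4] Farkas, B. and Wegner, S.-A. (2014). Variations on Barbălat's lemma, arXiv:1411.1611.

[5] Feehan, P. M. N. (2014). Global existence and convergence of solutions to gradient systems and applications to Yang-Mills gradient flow, arXiv:1409.1525.

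[6] Haraux, A. and Jendoubi, M. A. (2015). *The Convergence Problem for Dissipative Autonomous Systems: Classical Methods and Recent Advances*, Springer; arXiv:1502.06841.

[7] Hartman, P. (1964). *Ordinary Differential Equations*, Wiley, New York.

[8] LaSalle, J. P. (1960). Some extensions of Liapunov's second method, *IRE Trans. Circuit Theory*, **7**, 520-527.

[9] Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique, *Seminari di Geometria 1982-1983*, Università di Bologna, 115-117.

[10] Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73**, 591-597.

[11] Tanabe, K. (1985). Global analysis of continuous analogues of the Levenberg-Marquardt and Newton-Raphson methods for solving nonlinear equations, *Ann. Inst. Statist. Math.*, **37**, Part B, 189-203.
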